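# Estimation Error: Pointwise Limits for Arbitrary Inputs and Non-Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the normalized error $\mathcal E_\sigma=(X-\mathbb E[X|Y])/\sigma$ in the channel $Y=X+\sigma Z$ has a pointwise limit as $\sigma\to0$. Barletta, Dytso and Shamai found the limit for discrete inputs, absolutely continuous inputs and, under Doob's conditions on the noise, their mixtures. Here the input is arbitrary.

In the first part, the noise density is bounded, almost everywhere continuous and $O(|z|^{-\alpha})$ for some $\alpha>2$. We prove that, almost surely, the limit is $0$ at the atoms of the input, is $\mathbb E[Z]-Z$ where the input is asymptotically uniform, and does not exist anywhere else. We also characterize almost sure convergence for random vectors. In the second part, we show that none of the three noise conditions can be dropped. Among almost everywhere continuous densities with finite mean and monotone tails, they are necessary and sufficient.

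## I. Introduction

Suppose that a random variable $X$ is observed through
$$Y=X+\sigma Z,$$
where $\sigma>0$ and $Z\in L^1$ is independent of $X$. The error of the posterior mean, in units of the noise level, is
$$\mathcal E_\sigma=\frac{X-\mathbb E[X|Y]}{\sigma}=\mathbb E[Z|Y]-Z.$$
The second expression requires no moments of $X$.

Barletta, Dytso and Shamai [1] studied the almost sure (a.s.) limit of $\mathcal E_\sigma$ as $\sigma\to0$. For a discrete–continuous mixture and suitable noise, they obtained $0$ on the discrete component and $\mathbb E[Z]-Z$ on the absolutely continuous one. Three questions remain. For which inputs does a limit exist? Can it take any other value? Which assumptions on the noise are needed? This work addresses all three.

### A. Definitions and Notation

Variables are real-valued unless a dimension $n$ is mentioned. We write $\mu=P_X$ and let $B(x,r)$ be the open ball. The noise has a fixed finite Borel density $f$, and $f_1(u)=uf(u)$. We use the version
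$$M_\sigma(y)=\frac{\int f_1\big(\frac{y-t}{\sigma}\big)\,\mu(dt)}{\int f\big(\frac{y-t}{\sigma}\big)\,\mu(dt)}\tag{1}$$
of $\mathbb E[Z|Y=y]$, set to $0$ where undefined. Thus $\mathcal E_\sigma=M_\sigma(X+\sigma Z)-Z$. The probability space is complete, so the convergence events below, which are co-analytic, are measurable.

For a linear subspace $V\subseteq\mathbb R^n$, let $\Pi_V$ be the orthogonal projection and $\mathcal L_V$ the Lebesgue measure on $V$, with $\mathcal L_{\{0\}}=\delta_0$. The Fourier transform is $\hat h(\xi)=\int e^{-i\xi\cdot u}h(u)\,du$.

**Definition 1.** A point $x\in\operatorname{supp}\mu$ is *$V$-flat* if the measures
$$\mu_{x,r}(A)=\frac{\mu(x+rA)}{\mu(B(x,r))}$$
converge vaguely to a positive multiple of $\mathcal L_V$ as $r\to0$. On the line, *flat* means $\mathbb R$-flat. We denote the set of flat points by $\mathcal F$ and the set of atoms by $\mathcal A$.

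**Definition 2.** A noise $Z$ in $\mathbb R^n$ is *regular* if $f$ is bounded, continuous almost everywhere (a.e.), and $O(|z|^{-\alpha})$ as $|z|\to\infty$ for some $\alpha>n+1$.

A regular density may be asymmetric or multimodal, and may vanish on intervals. For $n=1$ it may have infinite variance.

### B. Paper Outline and Contributions

1. Section II treats arbitrary inputs.
   - Theorem 1 identifies the event on which $\mathcal E_\sigma$ converges, and the limit, for every regular noise.
   - Theorem 2 proves the converse half for every noise density with a moment of order above one.
   - Theorem 3 treats random vectors.
2. Section III studies the noise.
   - Proposition 2 replaces Doob's conditions for mixtures by a size condition.
   - Theorem 4 and Corollary 1 show that the assumptions of Theorem 1 are sharp.

The longer proofs are in the appendices.

### C. Related Literature

The closest work is [1]. It covers absolutely continuous inputs when $f$ is bounded and $O(|z|^{-\alpha})$ with $\alpha>2$, and mixtures under conditions taken from Doob [2]. For purely discrete inputs, and for inputs with a bounded continuous density, it allows larger classes of noise than ours. It gives no converse and does not determine the limit on a singular continuous component. The limit of $\mathbb E[\mathcal E_\sigma^2]$ is the subject of the MMSE dimension of Wu and Verdú [3], who showed that this moment oscillates for the Cantor input in Gaussian noise. Related dimensions are studied in [4].

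For Gaussian noise, $\mathbb E[Z|Y]$ is a rescaled score. Its small-noise behavior is known near manifolds with corners [5] and at points where a homogeneous tangent measure is assumed to exist [6]. Those results pass from the geometry to the limit, as does our Proposition 1. Our main task is the opposite direction, without a score identity.

Several tools are borrowed. Tangent measures, their invariance under recentering, and the connectedness argument behind Lemma 2 are due to Preiss [7]; see also [8, Ch. 14]. Mattila [9] showed that an a.e. unique tangent measure is flat. In our setting, uniqueness has to be deduced from the convergence of a ratio of convolutions. Lemma 3 is a weighted form of the usual proof of Wiener's Tauberian theorem [10, Ch. 9], a theorem also used for converse Fatou theorems [11]. Singular flat priors appear in Freedman and Pitman [12]. The products in Appendix D go back to Kahane [13], and Theorem 4(b) uses an idea close to that of Buckley and MacManus [14].

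## II. On $\lim_{\sigma\to0}\mathcal E_\sigma$ for Arbitrary Inputs

Table I collects the main conclusions.

**Table I.** Almost sure behavior of $\mathcal E_\sigma$ for an arbitrary input.

| Location of $X$ | Assumption on $Z$ | $\lim_{\sigma\to0}\mathcal E_\sigma$ |
|---|---|---|
| atom | regular | $0$ |
| flat point | regular | $\mathbb E[Z]-Z$ |
| any other point of $\mathbb R$ | density, $\mathbb E\lvert Z\rvert^p<\infty$ for some $p>1$ | does not exist |
| $V$-flat point of $\mathbb R^n$ | regular | $\mathbb E[Z\mid\Pi_{V^\perp}Z]-Z$ |

### A. The Main Result

**Theorem 1.** *Suppose that $Z$ is regular and $X$ is any random variable. Then, almost surely:*

- *if $X\in\mathcal A$, then $\mathcal E_\sigma\to0$;*
- *if $X\in\mathcal F$, then $\mathcal E_\sigma\to\mathbb E[Z]-Z$;*
- *if $X\notin\mathcal A\cup\mathcal F$, then $\mathcal E_\sigma$ has no limit.*

*Proof.* Atoms are $\{0\}$-flat, so Proposition 1 below gives the first two claims. Theorem 2 below excludes finite limits in the third case. Infinite limits are excluded by Fatou's lemma, because $\mathbb E|\mathcal E_\sigma|\le2\mathbb E|Z|$. ∎

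Up to a null set, the convergence event therefore depends neither on the value of $Z$ nor on which regular noise is used. By Lebesgue's differentiation theorem, the absolutely continuous part of $\mu$ is carried by $\mathcal F$. A singular continuous part can behave either way.

**Example.** Let $X\in[0,1]$ have independent ternary digits, the $i$-th with probabilities
$$\tfrac13(1+\epsilon_i,\ 1-2\epsilon_i,\ 1+\epsilon_i),\qquad0\le\epsilon_i\le\tfrac12.$$
Approximation by Riemann sums gives the following criterion. A point $x$ is flat if the mass ratio of adjacent triadic (or dyadic) intervals of equal length tends to $1$ whenever their endpoints tend to $x$.

Since the digits $0$ and $2$ are equally likely, the criterion holds $\mu$-a.e. when $\epsilon_i\to0$. Then $\mathcal E_\sigma\to\mathbb E[Z]-Z$ a.s., even though $\mu$ is singular when $\sum\epsilon_i^2=\infty$, by Kakutani's theorem. If $\epsilon_i\not\to0$, the triadic intervals containing any given point of the support split unevenly at infinitely many scales, so $\mathcal F$ is empty. Then $\mathcal E_\sigma$ diverges a.s. for every regular noise. This includes the Cantor input.

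### B. Sufficiency of Flatness

**Proposition 1.** *Suppose that $Z$ is regular in $\mathbb R^n$ and $x$ is $V$-flat. Then, for $P_Z$-a.e. $z$,*
$$\lim_{\sigma\to0}M_\sigma(x+\sigma z)=\mathbb E[Z\mid\Pi_{V^\perp}Z=\Pi_{V^\perp}z].$$

*Proof.* By (1),
$$M_\sigma(x+\sigma z)=\frac{\int f_1(z-t)\,\mu_{x,\sigma}(dt)}{\int f(z-t)\,\mu_{x,\sigma}(dt)}.$$
Fix $\beta\in(n,\alpha-1)$. Flatness gives $\mu(B(x,2r))\le2^\beta\mu(B(x,r))$ for small $r$. Iterating, and using that $\mu$ is finite, we get $\mu_{x,\sigma}(B(0,R))\le CR^\beta$ for all $R\ge1$ and all small $\sigma$. Both integrands are $O(|t|^{1-\alpha})$, so the integrals over $|t|>R$ are $O(R^{\beta+1-\alpha})$, uniformly in small $\sigma$.

By Fubini's theorem, for $P_Z$-a.e. $z$ the function $f(z-\cdot)$ is continuous at $\mathcal L_V$-a.e. point and has positive $\mathcal L_V$-integral. The ratio therefore converges to
$$\frac{\int f_1(z-t)\,\mathcal L_V(dt)}{\int f(z-t)\,\mathcal L_V(dt)},$$
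which is the stated conditional mean. ∎

### C. Necessity of Flatness

The converse needs neither boundedness nor continuity of $f$.

**Theorem 2.** *Suppose that $Z$ has a density and $\mathbb E|Z|^p<\infty$ for some $p>1$. Let $X$ be arbitrary. Almost surely on the event that $\mathcal E_\sigma$ has a finite limit, one of the following holds:*

- *$X\in\mathcal A$ and the limit is $0$;*
- *$X\in\mathcal F$ and the limit is $\mathbb E[Z]-Z$.*

*Proof.* See Appendix B. ∎

### D. Random Vectors

**Theorem 3.** *Suppose that $Z$ is regular in $\mathbb R^n$ and $X$ is any random vector. For $\mu$-a.e. $x$, the following are equivalent:*

- *given $X=x$, $\mathcal E_\sigma$ converges almost surely;*
- *$x$ is $V$-flat for some subspace $V=V(x)$.*

*In that case the limit is $\mathbb E[Z\mid\Pi_{V^\perp}Z]-Z$.*

*Proof.* See Appendix C. ∎

For standard Gaussian noise the limit is $-\Pi_VZ$. In general it is nonlinear in $Z$.

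## III. On the Assumptions on the Noise

### A. Mixed Random Variables

For the inputs considered in [1], the classical argument for approximate identities [15, Ch. III] makes Doob's conditions unnecessary.

**Proposition 2.** *Suppose that $\psi(u)=\sup_{|v|\ge u}f(v)$ is bounded and $\int_0^\infty u\psi(u)\,du<\infty$. If $\mu$ has no singular continuous part, then*
$$\lim_{\sigma\to0}\mathcal E_\sigma=\mathbf 1_{\{X\notin\mathcal A\}}(\mathbb E[Z]-Z)\quad\text{a.s.}\tag{2}$$

*Proof.* We have $(1+|v|)f(v)\le\psi(|v|)+2\int_{|v|/2}^\infty\psi$. Hence, for fixed $z$, both $f(z-t)$ and $|f_1(z-t)|$ are at most $\Theta(|t|)$, where $\Theta$ is bounded, nonincreasing and integrable.

At an atom $x$, dominated convergence shows that the numerator and denominator of $M_\sigma(x+\sigma z)$ tend to $\mu\{x\}zf(z)$ and $\mu\{x\}f(z)$.

Let $p$ be the density of the absolutely continuous part. For Lebesgue-a.e. $x$, the measure $\eta=|\mu-p(x)\mathcal L_{\mathbb R}|$ has $\eta(B(x,r))/r$ bounded and tending to $0$ as $r\to0$. Integrating over the level sets of $\Theta$ gives $\int\Theta(|t-x|/\sigma)\,\eta(dt)=o(\sigma)$. So the numerator and denominator, divided by $\sigma$, tend to $p(x)\mathbb E[Z]$ and $p(x)$. Almost surely $f(Z)>0$, and $p(X)>0$ if $X\notin\mathcal A$. This proves (2). ∎

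### B. Sharpness

Flat inputs demand strictly more of the noise than mixtures do.

**Theorem 4.**

*(a) Suppose that $Z\in L^1$ has a density and $\mathbb E|Z|^p=\infty$ for every $p>1$. Then there is a bounded input with $\mu(\mathcal F)=1$ and $\limsup_{\sigma\to0}|\mathcal E_\sigma|=\infty$ a.s.*

*(b) There are a noise, uniform on a bounded Borel set, and a bounded input with $\mu(\mathcal F)=1$, such that $\mathcal E_\sigma$ a.s. has no limit.*

*Proof.* See Appendix D. ∎

**Corollary 1.** *Suppose that $Z\in L^1$ and that $f$ is a.e. continuous and monotone near $+\infty$ and near $-\infty$. Then:*

- *(2) holds for all inputs without a singular continuous part if and only if $f$ is bounded;*
- *the conclusion of Theorem 1 holds for all inputs if and only if $Z$ is regular.*

*Proof.* For large $u$ we have $\psi(u)\le f(u)+f(-u)$. Sufficiency thus follows from Proposition 2 and Theorem 1.

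Suppose that $f$ is unbounded, necessarily near some finite $u_0$. After a reflection, $\mathbb P[Z>u_0]>0$. Take $\mu=\frac12\delta_0+\sum_{j\ge1}2^{-j-1}\delta_{1/j}$. Let $X=0$ and $Z=z$, where $z>u_0$ is a continuity point of $f$. Choose $\delta\in(0,z-u_0)$ and $C>0$ with $f\le C$ on $[z-\delta,z]$. Then choose $u_j<z-\delta$ with $f(u_j)>2^{j+1}C$, and set $\sigma_j=1/(j(z-u_j))\to0$.

At noise level $\sigma_j$, the atom $1/j>\delta\sigma_j$ has more posterior mass than $[0,\delta\sigma_j]$. Hence $\mathcal E_{\sigma_j}\le-\delta/2$, and boundedness is necessary in both statements.

In the second statement, Theorem 4(a) also forces $\mathbb E|Z|^p<\infty$ for some $p>1$. Monotone tails then give $f(z)=O(|z|^{-1-p})$. ∎

For instance, $f(z)\propto(1+z^2)^{-1}\log^{-2}(e+|z|)$ satisfies (2) for every mixture, yet produces an a.s. unbounded error for some flat input.

## IV. Conclusion

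For regular noise, the two limits found in [1] are the only possible ones, and they occur exactly at the atoms and flat points of the input. Within a class containing all finite unimodal densities with finite mean, regularity is also necessary.

We have not characterized the admissible noises outside that class. We also leave open whether, for $n\ge2$, convergence with positive conditional probability already forces flatness, as it does on the line.

## Appendix A: Limit Theorems

For Theorem 2, let $n=1$ and fix $\gamma\in(1,2)$ with $\mathbb E|Z|^\gamma<\infty$. For Theorem 3, let $\gamma=\alpha-1$. In both cases $\gamma>n$. Put
$$w(t)=(1+|t|)^{-\gamma},\qquad\theta=(\gamma-n)/2.$$

Let $\mathcal M$ be the set of Borel measures $\nu$ with $\int w\,d\nu=1$, topologized by weak convergence of the probability measures $w\nu$. It is a separable metrizable space. If $0<\int w\,d\nu<\infty$, let $T_{a,s}\nu$ be the multiple of $A\mapsto\nu(a+sA)$ that lies in $\mathcal M$. The map $(a,s,\nu)\mapsto T_{a,s}\nu$ is jointly continuous on $\mathbb R^n\times(0,\infty)\times\mathcal M$, since $w((t-a)/s)/w(t)$ is continuous and bounded, locally uniformly in $(a,s)$.

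Let $\operatorname{Tan}(\nu,a)$ be the closed set of limit points of $T_{a,s}\nu$ in $\mathcal M$ as $s\to0$. Let $\Lambda_V$ be the multiple of $\mathcal L_V$ in $\mathcal M$.

For fixed $x$, put $\Psi(r)=\int(r+|t-x|)^{-\gamma}\mu(dt)$. Directly from the definitions,
$$\int_{|t|>R}w\,dT_{x,r}\mu\le2^\gamma\frac{\Psi(Rr)}{\Psi(r)},\qquad\frac{\Psi(2r)}{\Psi(r)}=\int(2+|t|)^{-\gamma}\,dT_{x,r}\mu.\tag{3}$$

We use two standard differentiation facts for Radon measures [8, Ch. 2]. First, $\liminf_{r\to0}r^{-n}\mu(B(x,r))>0$ for $\mu$-a.e. $x$. Second, $\mu$-a.e. point $x$ of a Borel set $S$ is a density point, meaning that $\mu(B(x,r)\setminus S)=o(\mu(B(x,r)))$.

**Lemma 1.** *Let $\mu$ be any measure with $0<\int w\,d\mu<\infty$.*

1. *For $\mu$-a.e. $x$, $\operatorname{Tan}(\mu,x)\ne\emptyset$.*
2. *Let $x$ be a density point of $S$, let $r_j\to0$ and $T_{x,r_j}\mu\to\nu$, and let $a\in\operatorname{supp}\nu$. Then there are $x_j\in S$ with $(x_j-x)/r_j\to a$.*
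3. *For $\mu$-a.e. $x$, we have $\operatorname{Tan}(\nu,a)\subseteq\operatorname{Tan}(\mu,x)$ whenever $\nu\in\operatorname{Tan}(\mu,x)$ and $a\in\operatorname{supp}\nu$.*

*Proof.* 1) Since $\Psi(r)\ge(2r)^{-\gamma}\mu(B(x,r))$, for a.e. $x$ we have $r^\theta\Psi(r)\to\infty$ as $r\to0$. Let $r_j$ maximize $r^\theta\Psi(r)$ on $[1/j,1]$. Then $r_j\to0$, and $\Psi(Rr_j)\le R^{-\theta}\Psi(r_j)$ for $1\le R\le1/r_j$. By (3) and Prokhorov's theorem, $T_{x,r_j}\mu$ has a convergent subsequence.

2) Fix $\epsilon>0$ and put $R=|a|+\epsilon$. Since $\nu(B(a,\epsilon))>0$, the ball $B(x+r_ja,\epsilon r_j)$ eventually carries a fixed positive fraction of $\mu(B(x,Rr_j))$. It therefore meets $S$ for large $j$.

3) Let $(U_i)$ be a countable base of $\mathcal M$, and define the closed sets
$$S_{i,l}=\{x:T_{x,r}\mu\notin U_i\text{ for all }r<1/l\}.$$
Almost every $x$ is a density point of each $S_{i,l}$ that contains it. Fix such an $x$, and let $T_{x,r_j}\mu\to\nu$ with $r_j\to0$.

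If $T_{a,s}\nu\notin\operatorname{Tan}(\mu,x)$, there are $i,l$ with $T_{a,s}\nu\in U_i$ and $x\in S_{i,l}$. Part 2 gives $x_j\in S_{i,l}$ with $T_{x_j,sr_j}\mu\to T_{a,s}\nu$, which contradicts the definition of $S_{i,l}$. So $T_{a,s}\nu\in\operatorname{Tan}(\mu,x)$ for all $s>0$. Now let $s\to0$. ∎

**Lemma 2.** *Suppose that $\Lambda_V\in\operatorname{Tan}(\mu,x)$. Suppose also that $\Lambda_V$ has a neighborhood $U$ such that no other $\nu\in\operatorname{Tan}(\mu,x)$ satisfies $T_{0,s}\nu\in U$ for all $s\ge1$. Then $x$ is $V$-flat.*

*Proof.* Let $D(r)$ be the distance from $T_{x,r}\mu$ to $\Lambda_V$. It suffices to show that $D(r)\to0$. Suppose not. We have
$$\int(2+|t|)^{-\gamma}\,d\Lambda_V=2^{\dim V-\gamma}<2^{-\theta}.$$
Choose $0<\eta<\limsup_{r\to0}D(r)$ so small that the closed $\eta$-ball about $\Lambda_V$ lies in $U$ and the same integral is at most $2^{-\theta}$ on that ball.

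Take $r_j\to0$ with $D(r_j)\to0$. Let $r_j'<r_j$ be the largest radius with $D(r_j')=\eta$. Since $\Lambda_V$ is invariant under every $T_{0,s}$, continuity forces $r_j/r_j'\to\infty$.

By (3), $\Psi(2^lr_j')\le2^{-l\theta}\Psi(r_j')$ whenever $2^lr_j'\le r_j$. By (3) again, a subsequence of $T_{x,r_j'}\mu$ converges to some $\nu\in\operatorname{Tan}(\mu,x)$. This $\nu$ is at distance $\eta$ from $\Lambda_V$, while $T_{0,s}\nu$ is at distance at most $\eta$ for every $s\ge1$. This contradicts the hypothesis. ∎

We now bring in the noise. Put $g(u)=(1+|u|)f(u)$. For every compact $Q\subset(0,\infty)\times\mathbb R^n$,
$$\int_Qg(y-\lambda t)\,d\lambda\,dy\le C_Q\,w(t).\tag{4}$$
This is immediate in the setting of Theorem 3, and for bounded $t$ in both settings. In the setting of Theorem 2, substitute $u=y-\lambda t$. For large $|t|$, the set $\{\lambda:(\lambda,u+\lambda t)\in Q\}$ has length at most $C/|t|$ and is empty unless $|u|\ge c|t|$. Since $\int_{|u|\ge v}g=O(v^{1-\gamma})$, (4) follows.

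For $|h|\le Cg$ and $\nu\in\mathcal M$, define
$$K_\nu h(\lambda,y)=\int h(y-\lambda t)\,\nu(dt).$$
By (4), this converges absolutely for a.e. $(\lambda,y)$. The map sending $t$ to the function $h(y-\lambda t)/w(t)$ is bounded and continuous into $L^1(Q)$. Skorokhod's representation and dominated convergence therefore give
$$\nu_j\to\nu\text{ in }\mathcal M\quad\Longrightarrow\quad K_{\nu_j}h\to K_\nu h\text{ in }L^1_{\rm loc}.\tag{5}$$

**Lemma 3.** *Let $h$ be real-valued with $|h|\le Cg$, and suppose that $K_\nu h=0$ a.e. If $\xi\ne0$ lies in the support of the tempered distribution $\hat\nu$, then $\hat h(s\xi)=0$ for all real $s$.*

*Proof.* Suppose that $\hat h(s\xi)\ne0$. Since $h$ is real and $\hat h$ is continuous, we may take $s>0$. For a continuous bump $\chi$ supported close to $(1/s,0)$, put
$$\kappa(t)=\iint\chi(\lambda,y)h(y+\lambda t)\,d\lambda\,dy.$$
Then $|\kappa|\le Cw$ by (4), $\kappa*\nu=0$, and
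$$\hat\kappa(\xi)=\iint\chi(\lambda,y)\lambda^{-n}e^{i\xi\cdot y/\lambda}\hat h(\xi/\lambda)\,d\lambda\,dy\ne0.$$
Normalize so that $\hat\kappa(\xi)=1$.

Take a Schwartz function $\phi$ with $\hat\phi=1$ near $0$. Put $\phi_\epsilon(t)=\epsilon^ne^{i\xi\cdot t}\phi(\epsilon t)$ and $q=\phi_\epsilon-\kappa*\phi_\epsilon$. Fix $\epsilon$ so small that
$$\|q\|_1\le\int|\kappa(u)|\,\|\phi(\cdot-\epsilon u)-\phi\|_1\,du\le\tfrac12.$$
Since $w*w\le Cw$, we have $|q|\le Cw$. If $j$ vectors sum to $t$, one of them has length at least $|t|/j$. Hence $|q^{*j}|\le Cj^{\gamma+1}2^{-j}w$.

Let $\varphi$ be a Schwartz function with $\hat\varphi(\xi)\ne0$ and with $\hat\varphi$ supported where $\hat\phi_\epsilon=1$. Then $\varphi*\nu=q*\varphi*\nu$, all convolutions being absolutely convergent. Iterating gives
$$|\varphi*\nu|\le C'j^{\gamma+1}2^{-j}\,w*\nu\to0.$$
So $\hat\varphi\hat\nu=0$, and $\xi\notin\operatorname{supp}\hat\nu$. ∎

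Let $G$ be the set of $(x,z)$ with $f(z)>0$ for which $M_\sigma(x+\sigma z)$ has a finite essential limit $m(x,z)$ as $\sigma\to0$, that is, a limit ignoring a Lebesgue-null set of $\sigma$. Put $m=0$ off $G$. Essential suprema of a Borel function in one variable are Borel, so $G$ and $m$ are Borel. Write $G_x=\{z:(x,z)\in G\}$. Every ordinary limit is an essential limit.

**Lemma 4.** *For $\mu$-a.e. $x$, the following hold with $m=m(x,\cdot)$.*

1. *For every $\nu\in\operatorname{Tan}(\mu,x)$ and every $a\in\operatorname{supp}\nu\cup\{0\}$,*
$$K_\nu f_1(\lambda,z+\lambda a)=m(z)\,K_\nu f(\lambda,z+\lambda a)\tag{6}$$
*for a.e. $(\lambda,z)\in(0,\infty)\times G_x$.*
2. *If $n=1$ and $x\notin\mathcal A$, then $m$ is a.e. constant on $G_x$.*

*Proof.* The functions
$$\Delta_r(x)=\mathbb E\Big[\mathbf 1_G(x,Z)\operatorname*{ess\,sup}_{\sigma<r}\big(1\wedge|M_\sigma(x+\sigma Z)-m(x,Z)|\big)\Big]$$
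tend to $0$ as $r\to0$. The map $x\mapsto(\mathbf 1_G(x,\cdot),m(x,\cdot))$ is Borel into the separable space of measurable functions under convergence in $P_Z$-probability. By the theorems of Egorov and Lusin, $\mu$ is carried by countably many compact sets $S$ on which $\Delta_r\to0$ uniformly and this map is continuous. Let $x\in S$ be a density point of one of them.

We claim that if $x_j\in S$, $x_j\to x$ and $r_j\to0$, then
$$M_{r_j/\lambda}(x_j+r_jz/\lambda)\to m(z)\quad\text{locally in measure on }(0,\infty)\times G_x.\tag{7}$$
Indeed, truncate the norm of the difference at $1$, average it over $\lambda\in[\lambda_0,\lambda_1]$, and integrate over $G_x$ against $P_Z$. The result is at most
$$\Delta_{r_j/\lambda_0}(x_j)+P_Z(G_x\setminus G_{x_j})+\mathbb E\big[1\wedge|m(x_j,Z)-m(x,Z)|\big],$$
which tends to $0$. Since $f>0$ on $G_x$, (7) follows.

1) Let $T_{x,r_j}\mu\to\nu$. Choose $x_j\in S$ with $(x_j-x)/r_j\to a$, by Lemma 1, or take $x_j=x$ if $a=0$. Then $\nu_j=T_{x_j,r_j}\mu\to T_{a,1}\nu$. By (1),
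$$K_{\nu_j}f_1(\lambda,z)=M_{r_j/\lambda}(x_j+r_jz/\lambda)\,K_{\nu_j}f(\lambda,z)\quad\text{a.e.}$$
Passing to the limit with (5) and (7) gives (6).

2) A density point that is not an atom is not isolated in $S$. So there are $r_j\downarrow0$ and a sign $e$ with $x_j=x+er_j\in S$. Note that
$$x_j+r_jz/\lambda=x+r_j(z+\lambda e)/\lambda.$$
Apply (7) to the centers $x_j$ and to the constant center $x$. This gives $m(z)=m(z+\lambda e)$ for a.e. $(\lambda,z)$ with both arguments in $G_x$. Hence $m(z)=m(z')$ for a.e. pair in $G_x^2$. ∎

## Appendix B: Proof of Theorem 2

By Fubini's theorem, it suffices to consider a point $x$ that satisfies Lemmas 1 and 4 and for which $G_x$ has positive measure.

If $x$ is an atom, then $T_{x,r}\mu\to\delta_0$, and (6) gives $m(z)=z$ a.e. on $G_x$. The limit of $\mathcal E_\sigma$ is then $0$.

Otherwise, $m$ equals a constant $c$ a.e. on $G_x$. Put $h(u)=(u-c)f(u)$ and let $\nu\in\operatorname{Tan}(\mu,x)$. For every $a\in\operatorname{supp}\nu$, (6) reads
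$$\int h\big(z-\lambda(t-a)\big)\,\nu(dt)=0\quad\text{for a.e. }(\lambda,z)\in(0,\infty)\times G_x.\tag{8}$$

*Step 1: the support of $\nu$ is a half-line or $\mathbb R$.* After a reflection, $G_x$ contains a bounded set $H\subset(c,\infty)$ of positive measure. Suppose that $a\in\operatorname{supp}\nu$ and $\nu((a,a+\delta))=0$ for some $\delta>0$. Translate so that $a=0$, and choose $\lambda_0$ with $z-\lambda_0\delta<c$ for all $z\in H$.

For $z\in H$ and $\lambda>\lambda_0$, the integrand in (8) is nonnegative for $t\le0$ and nonpositive for $t\ge\delta$. Integrate each part over $\lambda>\lambda_0$. The part $t\ge\delta$ has absolute value
$$\Phi_+(z)=\int_{t\ge\delta}\frac1t\int_{-\infty}^{z-\lambda_0t}|h(u)|\,du\;\nu(dt).$$
This is finite, because the inner integral is $O(t^{1-\gamma})$. An atom of $\nu$ at $0$ would make the other part infinite, since $h(z)>0$. So $\nu\{0\}=0$, and for a.e. $z\in H$,
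$$\Phi_+(z)=\Phi_-(z):=\int_{t<0}\frac1{|t|}\int_{z+\lambda_0|t|}^\infty h(u)\,du\;\nu(dt).$$

Choose two such points $z_1<z_2$ with $\int_{z_1}^{z_2}h>0$. Clearly $\Phi_+(z_1)\le\Phi_+(z_2)$. On the other hand, $\nu$ charges every interval $(-\epsilon,0)$, so
$$\Phi_-(z_1)-\Phi_-(z_2)=\int_{t<0}\frac1{|t|}\int_{z_1+\lambda_0|t|}^{z_2+\lambda_0|t|}h(u)\,du\;\nu(dt)>0.$$
This is a contradiction. Every point of the closed set $\operatorname{supp}\nu$ is therefore a limit of that set from the right, which proves the claim.

*Step 2: if $\operatorname{supp}\nu=\mathbb R$, then $\nu=\Lambda_{\mathbb R}$.* For either kind of support, apply Fubini's theorem to (8) in $(a,\lambda,z)$. This gives a $z_0$ such that
$$K_\nu h(\lambda,y)=0\quad\text{for a.e. }(\lambda,y)\text{ with }(y-z_0)/\lambda\in\operatorname{supp}\nu.\tag{9}$$
If the support is $\mathbb R$, then $K_\nu h=0$ a.e. Since $\hat h\not\equiv0$, Lemma 3 shows that $\hat\nu$ is supported at $0$. So $\nu$ has a polynomial density. The polynomial is constant, because $\int w\,d\nu<\infty$ and $\gamma<2$.

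*Step 3: $\Lambda_{\mathbb R}\in\operatorname{Tan}(\mu,x)$.* Take any $\nu\in\operatorname{Tan}(\mu,x)$. By Step 1 and Lemma 1 applied to $\nu$, there are an interior point $a$ of its support and a measure
$$\nu'\in\operatorname{Tan}(\nu,a)\subseteq\operatorname{Tan}(\mu,x).$$
The function $K_{T_{a,s}\nu}h(\lambda,y)$ is a constant multiple of $K_\nu h(\lambda/s,y+\lambda a/s)$. By (9), it vanishes a.e. where $a+s(y-z_0)/\lambda\in\operatorname{supp}\nu$. For small $s$, this region contains any given compact set. By (5), $K_{\nu'}h=0$ a.e., and the argument of Step 2 gives $\nu'=\Lambda_{\mathbb R}$.

*Step 4: conclusion.* Let $U$ be the open set of measures that charge both $(-2,-1)$ and $(1,2)$. If $\nu\in\operatorname{Tan}(\mu,x)$ and $T_{0,s}\nu\in U$ for all $s\ge1$, then $\operatorname{supp}\nu$ is unbounded in both directions. Steps 1 and 2 give $\nu=\Lambda_{\mathbb R}$. By Lemma 2, $x$ is flat.

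Finally, (8) with $\nu=\Lambda_{\mathbb R}$ gives $\int h=0$, that is, $c=\mathbb E[Z]$. ∎

## Appendix C: Proof of Theorem 3

Proposition 1 gives one implication and the value of the limit. For the other, fix $x$ satisfying Lemmas 1 and 4 with $P_Z(G_x)=1$. Let $V$ be the smallest subspace that contains $Z-m(Z)$ a.s., and put $k=\dim V$. Modify $m$ on a $P_Z$-null set so that $u-m(u)\in V$ for all $u$.

Let $\nu\in\operatorname{Tan}(\mu,x)$, and put $M=K_\nu f_1/K_\nu f$. By (6) and Fubini's theorem, for a.e. $(\lambda,y)$ with $K_\nu f(\lambda,y)>0$,
$$f(y-\lambda t)>0\ \Longrightarrow\ m(y-\lambda t)=M(\lambda,y)\tag{10}$$
holds for $t=0$ and for $\nu$-a.e. $t$.

*Step 1: $\nu$ is carried by $V$.* If $m(y)=m(y-\lambda t)$, then $t\in V$. So (10) gives
$$\int_{t\notin V}\iint f(y)f(y-\lambda t)\,d\lambda\,dy\;\nu(dt)=0.$$
The inner double integral is positive for every $t$, since $\int f(y)f(y-\lambda t)\,dy\to\int f^2$ as $\lambda\to0$. Hence $\nu(V^c)=0$.

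*Step 2: $\hat\nu$ is supported in $V^\perp$.* Let $\xi\in\operatorname{supp}\hat\nu\setminus\{0\}$. For a bounded Borel set $A$, put
$$h(u)=\xi\cdot(u-m(u))\,\mathbf 1_A(m(u))\,f(u).$$
Then $|h|\le Cg$. Where $K_\nu f=0$ we have $K_\nu h=0$. Elsewhere, (10) gives, a.e.,
$$K_\nu h=\mathbf 1_A(M)\,\xi\cdot(K_\nu f_1-MK_\nu f)=0.$$
By Lemma 3, $\hat h(s\xi)=0$ for all $s$. Uniqueness of Fourier transforms on the line yields
$$\mathbb E\big[\xi\cdot(Z-m(Z))\,\mathbf 1_A(m(Z))\,\mathbf 1_{A'}(\xi\cdot Z)\big]=0$$
for all Borel $A'\subseteq\mathbb R$.

Take $A=\{v:|v|\le R,\ \xi\cdot v\le c\}$ and $A'=(c,\infty)$, and let $R\to\infty$. This gives $\mathbb P[\xi\cdot m(Z)\le c<\xi\cdot Z]=0$ for every $c$. The reverse inequalities are treated in the same way. So $\xi\cdot(Z-m(Z))=0$ a.s., which means $\xi\in V^\perp$.

*Step 3: conclusion.* By Step 1, $\nu=\nu_0\otimes\delta_0$ on $V\times V^\perp$. By Step 2, $\hat\nu_0$ is supported at $0$. Thus every $\nu\in\operatorname{Tan}(\mu,x)$ equals $p\,\mathcal L_V$ for some polynomial $p\ge0$ on $V$.

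By Lemma 1, such a $\nu$ exists, and $\operatorname{Tan}(\nu,a)$ is nonempty for some $a\in V$ with $p(a)>0$. By continuity of $p$, its only element is $\Lambda_V$. Hence $\Lambda_V\in\operatorname{Tan}(\mu,x)$.

Let $U$ be the open set of $\nu'$ with $\nu'(\overline{B(0,2)})<\frac32\,2^k\,\nu'(B(0,1))$. It contains $\Lambda_V$. For $\nu=p\,\mathcal L_V$, the leading homogeneous part of $p$ is nonnegative, so
$$\nu(\overline{B(0,2s)})/\nu(B(0,s))\to2^{k+\deg p}\quad\text{as }s\to\infty.$$
Therefore $T_{0,s}\nu$ leaves $U$ unless $p$ is constant. By Lemma 2, $x$ is $V$-flat. ∎

## Appendix D: Proof of Theorem 4

Call a positive function $\rho$ on $\mathbb R$ a *profile* if:

- it has mean $1$ over a period $L$ that is a power of $2$;
- it is constant on the half-open dyadic intervals of some fixed length; and
- it is continuous at $0$.

Its *distortion* is the largest ratio of its integrals over two adjacent dyadic intervals of equal length. Put
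$$M^\rho(y)=\frac{\mathbb E[Z\rho(y-Z)]}{\mathbb E[\rho(y-Z)]}.$$
This function is periodic, and it is continuous because $f$ and $f_1$ are integrable.

**Lemma 5.** *Let $Z\in L^1$ have a density. Let $\rho_i$ be profiles with distortions $d_i\to1$, and let $\tau_i<\sup|M^{\rho_i}|$. Then there is an input on $[0,1]$ with $\mu(\mathcal F)=1$ and*
$$\limsup_{\sigma\to0}|M_\sigma(X+\sigma Z)|\ge\liminf_i\tau_i\quad\text{a.s.}$$

*Proof.* Choose intervals $J_i$ with $0<|J_i|\le L_i$ and $|M^{\rho_i}|>\tau_i$ on $J_i+L_i\mathbb Z$. Put $\pi_i=|J_i|\min\rho_i/(2L_i)$. By repeating each profile finitely many times, we may assume that $\sum\pi_i=\infty$.

*Construction.* We choose powers of two $\sigma_1,\sigma_2,\dots$ recursively, and put $\ell_i=L_i\sigma_i$. Each requirement below only asks that $\sigma_i$ be small in terms of the profiles and the earlier choices. We first require that $\ell_1\le1$, that $\ell_{i+1}\le\sigma_i|J_i|/4$, and that $\rho_i(\cdot/\sigma_i)$ be constant on dyadic intervals of length $\ell_{i+1}$. Put
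$$p_i=\mathbf 1_{[0,1)}\prod_{j\le i}\rho_j(\cdot/\sigma_j).$$
These are probability densities, and all $p_j$ with $j\ge i$ give the same mass to each dyadic interval of length $\ell_{i+1}$. The two halves of a dyadic subinterval of $[0,1)$ have mass ratio at most $\max_jd_j$. These masses therefore define a non-atomic probability measure $\mu$.

*Flatness.* Consider adjacent dyadic subintervals of $[0,1)$ with a common length in $[\ell_{i+1},\ell_i)$. The $j$-th factor can jump only on $\ell_{j+1}\mathbb Z\setminus\ell_j\mathbb Z$, and these sets are disjoint. So at most one factor $j<i$ jumps at the common endpoint. The mass ratio is at most $d_id_j$, or at most $d_i$ if no factor jumps. As the intervals approach a non-dyadic $x\in(0,1)$, both $i$ and any such $j$ tend to infinity. By the criterion in Section II-A, $x$ is flat.

*Approximation of the estimator.* For the input density $p_i$, formula (1) at level $\sigma_i$ becomes
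$$\frac{\mathbb E[Z\,p_{i-1}(y-\sigma_iZ)\,\rho_i(y/\sigma_i-Z)]}{\mathbb E[p_{i-1}(y-\sigma_iZ)\,\rho_i(y/\sigma_i-Z)]}.$$
As $\sigma_i\to0$, its difference from $M^{\rho_i}(y/\sigma_i)$ tends to $0$, uniformly on compact subsets of $(0,1)$ that avoid the finitely many jumps of $p_{i-1}$. Also, $p_i$ is bounded independently of $\sigma_i$. We may thus choose $\sigma_i$ so that, under the input $p_i$, the difference at $y=Y$ exceeds $2^{-i}$ in absolute value with probability less than $2^{-i}$.

For every $\phi\in L^1(\mathbb R)$, whatever the later choices,
$$\|\phi*\mu-\phi*p_i\|_1\le\sup_{|t|\le\ell_{i+1}}\|\phi(\cdot-t)-\phi\|_1.$$
Apply this to $f(\cdot/\sigma_i)$ and $f_1(\cdot/\sigma_i)$. As $\ell_{i+1}\to0$, the law of $Y$ at level $\sigma_i$ converges in total variation to its counterpart for $p_i$, and the ratio (1) converges in probability. Choose $\ell_{i+1}$ so small that, under the input $\mu$,
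$$\mathbb P\big[|M_{\sigma_i}(X+\sigma_iZ)-M^{\rho_i}(X/\sigma_i+Z)|>2^{1-i}\big]<2^{1-i}.$$
By the Borel–Cantelli lemma, this difference tends to $0$ a.s.

*Recurrence.* Fix $z$. Let $E_i$ be the union of the dyadic intervals of length $\ell_{i+1}$ contained in $\{x:x/\sigma_i+z\in J_i+L_i\mathbb Z\}$. This set is $\ell_i$-periodic and has length at least $\sigma_i|J_i|/2$ in each period. Its conditional $\mu$-probability, given any dyadic subinterval of $[0,1)$ of length $\ell_i$, is therefore at least $\pi_i$.

The sets $E_1,\dots,E_{i-1}$ are unions of dyadic intervals of length $\ell_i$. Hence, for every $j$,
$$\mu\Big(\bigcap_{i\ge j}E_i^c\Big)\le\prod_{i\ge j}(1-\pi_i)=0.$$
So a.s. $|M^{\rho_i}(X/\sigma_i+Z)|>\tau_i$ for infinitely many $i$. ∎

*Proof of (a).* After a reflection, $\mathbb E[(Z^+)^p]=\infty$ for all $p>1$. Fix $\epsilon\in(0,1)$. For a positive integer $R$, put $\phi(u)=\min(|u|,R)^\epsilon$. For $b\in\{0,1\}$, let $q_b$ take the value
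$$\big(1+b\epsilon\mathbf 1_{\{-R\le j<0\}}\big)\int_j^{j+1}\phi(u)\,du$$
on $[j,j+1)$, $j\in\mathbb Z$. Then $\mathbb E[q_b(-Z)]\le2(1+\mathbb E|Z|)$, whereas
$$\mathbb E[Zq_1(-Z)]-\mathbb E[Zq_0(-Z)]\ge\epsilon\,\mathbb E\big[Z(Z-1)^\epsilon\mathbf 1_{\{1<Z\le R\}}\big]\to\infty$$
as $R\to\infty$. So $|M^{q_b}(0)|>1/\epsilon$ for some $R$ and $b$.

Extend $q_b$ periodically from $[-L/2,L/2)$, where $L>2R+2$ is a power of $2$. By dominated convergence, the inequality persists for large $L$. Shifting by $L/2$ and normalizing gives a profile $\rho$ with $\sup|M^\rho|>1/\epsilon$.

The function $\phi$ is even and nondecreasing in $|u|$, and $\phi(2u)\le2^\epsilon\phi(u)$. Hence the distortion of $\rho$ is at most $(1+\epsilon)(2^{1+\epsilon}-1)$. Apply Lemma 5 along a sequence $\epsilon_i\to0$, with $\tau_i=1/\epsilon_i$. ∎

*Proof of (b).* Let $s$ be $1$-periodic, with values $1,-1,-1,1$ on the four quarters of $[0,1)$. For $\epsilon_i=2^{-i}$, $i\ge1$, put
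$$\rho_i(u)=\prod_{0\le j<N_i}\big(1+\epsilon_is(4^ju)\big).$$
This is a profile, even a.e., with distortion at most $(1+\epsilon_i)/(1-\epsilon_i)$.

On $[1,2]$, the variables $s(4^ju)$, $j<N_i$, are i.i.d. with mean $0$ under Lebesgue measure and i.i.d. with mean $\epsilon_i$ under $\rho_i(u)\,du$. By the law of large numbers, for large $N_i$ there is a set $A_i\subset[1,2]$ with $|A_i|\le2^{-i}/10$ and $\int_{A_i}\rho_i\ge\frac12$.

Let $A=\bigcup_iA_i$, and let $Z$ be uniform on $[-1,1]\cup A$. Then $0\le\mathbb E[Z]\le\frac1{10}$, while
$$M^{\rho_i}(0)=\frac{\int_Au\rho_i(u)\,du}{2+\int_A\rho_i(u)\,du}\ge\frac15.$$
Lemma 5 with $\tau_i=\frac16$ gives an input with $\mu(\mathcal F)=1$ for which $\mathcal E_\sigma$ a.s. does not tend to $\mathbb E[Z]-Z$. By Theorem 2 and the boundedness of $Z$, it has no other limit. ∎
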